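\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textsc{An Elementary Proof of Double Bootstrap Validity in the Presence of Bias}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024) show that the double bootstrap p-value is asymptotically uniform even when the statistic has a bias that cannot be estimated consistently. We prove their theorem by comparing the two bootstrap distribution functions at two fixed points. The proof needs no auxiliary lemma, no uniform convergence, no quantile function, and no limit theory for the first- or second-level p-value. It also identifies the exact sense in which the limiting distribution function must be strictly increasing.
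\end{abstract}

\noindent\textsc{Keywords}: Asymptotic bias, double bootstrap, prepivoting, ranks.

\section{Introduction}

\textsc{Let} $T_n:=g(n)(\hat\theta_n-\theta)$ be a normalized estimation error, and let $T_n^*$ and $T_n^{**}$ be its first- and second-level bootstrap versions. They define three p-values,
\begin{equation}
\hat p_n:=P^*(T_n^*\le T_n),\qquad
\hat p_n^*:=P^{**}(T_n^{**}\le T_n^*),\qquad
\tilde p_n:=P^*(\hat p_n^*\le\hat p_n).
\label{pvalues}
\end{equation}
If $T_n$ has an asymptotic bias that the bootstrap reproduces only up to a random error, then $\hat p_n$ is in general not asymptotically uniform. The main theorem of Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024, Theorem~3.2), henceforth CGNZ, states that the double bootstrap p-value $\tilde p_n$ of Beran (1987, 1988) nevertheless is.

Their proof goes through the limiting distribution function $H$ of $\hat p_n$. They derive $H$, show that $H(\hat p_n)$ is asymptotically uniform, show that $\hat p_n^*$ also has limit $H$ conditionally on the data, and finally replace $H$ by the bootstrap distribution function of $\hat p_n^*$. Three different random distribution functions are thereby evaluated at random points, and each is controlled by a version of P\'olya's theorem on uniform convergence. The argument also uses the continuous mapping and Slutsky theorems, both unconditionally and conditionally, and the probability integral transform.

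We show that these intermediate results can all be skipped. Since $\tilde p_n$ is a rank, it depends only on which of $\hat p_n$ and $\hat p_n^*$ is larger. When the two bias-adjusted statistics fall on opposite sides of a fixed interval, monotonicity settles this from the values of the bootstrap distribution functions at the two endpoints. Convergence at those fixed points is what the assumptions provide. The resulting two inequalities give $P(\tilde p_n\le u)\to u$ directly.

The closest earlier argument is in CGNZ's Section~3.4. After proving their theorem, they observe that a common limiting distribution function cancels from the comparison of $\hat p_n^*$ with $\hat p_n$. This observation, which they derive from the uniform approximations above, is our starting point. Bracketing a monotone function by its values at fixed points is also classical: it underlies P\'olya's theorem and the convergence of quantiles (van der Vaart, 1998, Lemmas~2.11 and~21.2). Our contribution is to apply a single bracket to the comparison itself, so that neither p-value has to be approximated. Related validity results for a consistent single-level bootstrap are in van der Vaart (1998, Lemma~23.3) and B\"ucher and Kojadinovic (2019, Section~4). Prepivoted permutation tests are treated by Chung and Romano (2016) and Fogarty (2021, Theorem~2). In those settings the first-level p-value is already asymptotically uniform. We know of no proof of CGNZ's theorem other than theirs.

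Section~\ref{sec:example} shows the idea in an example. Section~\ref{sec:general} gives the assumptions and the proof, which is complete by the end of Section~\ref{sec:double}, followed by two complements. Section~\ref{sec:example2} returns to the example, and Section~\ref{sec:conc} offers closing comments.

\subsection*{Notation}

The data $D_n$ and the bootstrap samples $D_n^*$ and $D_n^{**}$ are defined on one probability space with measure $P$. We write $P^*$ and $P^{**}$ for the (regular) conditional distributions given $D_n$ and given $(D_n,D_n^*)$. The statistic $T_n$ is a function of $D_n$, and $T_n^*$ is a function of $(D_n,D_n^*)$. The symbols $\to_p$ and $o_p(1)$ always refer to $P$, and $U_{[0,1]}$ is the standard uniform distribution.

For any events $A_n$, the variable $P^*(A_n)$ lies in $[0,1]$ and has mean $P(A_n)$, which gives the familiar equivalence
\begin{equation}
P^*(A_n)\to_p0\quad\Longleftrightarrow\quad P(A_n)\to0.
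\label{tower}
\end{equation}
Let $\xi$ have a continuous cumulative distribution function (cdf). Then $Y_n^*\overset{d^*}{\to}_p\xi$ means that $P^*(Y_n^*\le x)\to_pP(\xi\le x)$ for each $x$. At the second level, $Y_n^{**}\overset{d^{**}}{\to}_{p^*}\xi$ means that $P^*(|P^{**}(Y_n^{**}\le x)-P(\xi\le x)|>\delta)\to_p0$ for each $x$ and $\delta>0$. By (\ref{tower}), this is the same as $P^{**}(Y_n^{**}\le x)\to_pP(\xi\le x)$ for each $x$.

\section{Example}
\label{sec:example}

The following is a one-observation version of the location model in CGNZ's Appendix~B.4.

\smallskip
\noindent\textsc{Setup}. We observe $y=\theta+\varepsilon/g(n)$, where $\theta=c/g(n)$ and $\varepsilon$ is symmetric about zero with known continuous cdf $\Psi$. For a fixed $\omega\in(0,1)$, the shrinkage estimator $\hat\theta_n:=\omega y$ gives $T_n=(\omega-1)c+\omega\varepsilon$. Its bias $(\omega-1)c$ has no consistent estimator.

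\smallskip
\noindent\textsc{Bootstrap}. With independent copies $\varepsilon^*,\varepsilon^{**}$ of $\varepsilon$, put $y^*:=y+\varepsilon^*/g(n)$ and $y^{**}:=y^*+\varepsilon^{**}/g(n)$. Then
\begin{align*}
T_n^*&:=g(n)(\omega y^*-y)=\hat B_n+\omega\varepsilon^*, & \hat B_n&:=(\omega-1)(c+\varepsilon),\\
T_n^{**}&:=g(n)(\omega y^{**}-y^*)=\hat B_n^*+\omega\varepsilon^{**}, & \hat B_n^*&:=(\omega-1)(c+\varepsilon+\varepsilon^*).
\end{align*}
Since $T_n-\hat B_n=\varepsilon$ and $T_n^*-\hat B_n^*=\varepsilon^*$, we have $\hat p_n=\Psi(\varepsilon/\omega)$ and $\hat p_n^*=\Psi(\varepsilon^*/\omega)$. Neither is uniform. But if $\Psi$ is strictly increasing on $\mathbb R$, they are ordered as $\varepsilon$ and $\varepsilon^*$ are, so $\tilde p_n=P^*(\varepsilon^*\le\varepsilon)$ is uniform. The distribution of $\hat p_n$ plays no part in this calculation, and it plays none in the general proof.

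\section{General results}
\label{sec:general}

\subsection{Framework}

We use Assumptions~1--3 of CGNZ.

\begin{condition}
\label{A1}
There is a sequence $B_n$ with $T_n-B_n\to_d\xi_1$. The limit is centered at zero and has a continuous cdf $G$ that increases strictly on its support.
\end{condition}

\begin{condition}
\label{A2}
There is a function $\hat B_n$ of $D_n$ such that (i) $T_n^*-\hat B_n\overset{d^*}{\to}_p\xi_1$ and (ii) $(T_n-B_n,\hat B_n-B_n)\to_d(\xi_1,\xi_2)$. Here $\xi_2$ is centered at zero and $\xi_1-\xi_2$ has a continuous cdf $F$.
\end{condition}

\begin{condition}
\label{A3}
There is a function $\hat B_n^*$ of $(D_n,D_n^*)$ such that (i) $T_n^{**}-\hat B_n^*\overset{d^{**}}{\to}_{p^*}\xi_1$ and (ii) $T_n^*-\hat B_n^*\overset{d^*}{\to}_p\xi_1-\xi_2$.
\end{condition}

The strict monotonicity in Assumption~\ref{A1} has to be understood to hold wherever $\xi_1-\xi_2$ has mass:
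\begin{equation}
F(a)<F(b)\quad\Longrightarrow\quad G(a)<G(b).
\tag{M}\label{M}
\end{equation}
This is automatic if the support of $\xi_1$ is $\mathbb R$, as in all of CGNZ's examples. In general, (\ref{M}) is equivalent to continuity of $H$, which CGNZ infer from strict monotonicity of $G$ and use in their proof; see Theorem~\ref{thm:sharp}. It therefore excludes no case covered by that proof. Without it the theorem is false, as Section~\ref{sec:example2} shows.

Define the bias-adjusted statistics $X_n:=T_n-\hat B_n$ and $X_n^*:=T_n^*-\hat B_n^*$, and the cdf's $\hat G_n(x):=P^*(T_n^*-\hat B_n\le x)$ and $\hat G_n^*(x):=P^{**}(T_n^{**}-\hat B_n^*\le x)$. In this notation,
\[
\hat p_n=\hat G_n(X_n),\qquad \hat p_n^*=\hat G_n^*(X_n^*).
\]
For each fixed $x$, Assumption~\ref{A2} (on subtracting the two coordinates in part~(ii)) and Assumption~\ref{A3} say, respectively, that
\begin{align}
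\hat G_n(x)&\to_pG(x), & P(X_n\le x)&\to F(x),\label{first}\\
\hat G_n^*(x)&\to_pG(x), & P^*(X_n^*\le x)&\to_pF(x).\label{second}
\end{align}

\subsection{Double bootstrap}
\label{sec:double}

We can now prove CGNZ's Theorem~3.2.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A3} hold, with $G$ strictly increasing on $\mathbb R$ or, more generally, in the sense of (\ref{M}). Then $\tilde p_n\to_dU_{[0,1]}$.
\end{theorem}

\noindent\textsc{Proof.} Fix $a,b$ with $F(a)<F(b)$. Then $G(a)<G(b)$, so by (\ref{first}) and (\ref{second}) the event
\[
E_n:=\{\hat G_n(a)<\hat G_n^*(b)\ \text{ and }\ \hat G_n^*(a)<\hat G_n(b)\}
\]
has probability tending to one. Hence $P^*(E_n^c)\to_p0$ by (\ref{tower}). On $E_n$, because cdf's are nondecreasing,
\begin{align*}
X_n\le a,\ X_n^*>b\quad&\Longrightarrow\quad \hat p_n\le\hat G_n(a)<\hat G_n^*(b)\le\hat p_n^*,\\
X_n>b,\ X_n^*\le a\quad&\Longrightarrow\quad \hat p_n^*\le\hat G_n^*(a)<\hat G_n(b)\le\hat p_n.
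\end{align*}
Taking $P^*$-probabilities, under which $X_n$ is fixed, and using (\ref{second}), we obtain
\begin{align}
\tilde p_n&\le P^*(X_n^*\le b)+P^*(E_n^c)=F(b)+o_p(1) &&\text{on }\{X_n\le a\},\label{upper}\\
\tilde p_n&\ge P^*(X_n^*\le a)-P^*(E_n^c)=F(a)+o_p(1) &&\text{on }\{X_n>b\}.\label{lower}
\end{align}

Now let $u\in(0,1)$ and let $\delta>0$ be small. Being continuous, $F$ takes every value in $(0,1)$. With $F(a)=u-2\delta$ and $F(b)=u-\delta$, (\ref{upper}) gives
\[
P(\tilde p_n\le u)\ge P(X_n\le a)-o(1)\to u-2\delta.
\]
With $F(a)=u+\delta$ and $F(b)=u+2\delta$, (\ref{lower}) gives
\[
P(\tilde p_n\le u)\le P(X_n\le b)+o(1)\to u+2\delta.
\]
Since $\delta$ is arbitrary, $P(\tilde p_n\le u)\to u$.\hfill$\square$

\begin{remark}
The proof uses only (\ref{first}), (\ref{second}), (\ref{M}), and continuity of $F$. In particular, $G$ need not be continuous, nor be the cdf of $\xi_1$. To cover the pairs bootstrap, CGNZ's Theorem~3.5 replaces the limit in Assumptions~\ref{A2}(i) and~\ref{A3}(i) by one with a different cdf $J$. Writing $J$ for $G$ in (\ref{M}) and in the argument above proves that theorem too.
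\end{remark}

\begin{remark}
\label{rem:interval}
Suppose that (\ref{M}) is dropped and the support of $\xi_1$ is an interval with endpoints $l<r$, possibly infinite. If $F(l)<u<F(r)$ and $\delta$ is small, the points $a,b$ chosen in the proof lie in $(l,r)$, so $G(a)<G(b)$ still holds. Thus $P(\tilde p_n\le u)\to u$ at these levels.
\end{remark}

\subsection{Necessity of the monotonicity condition}

Let $H$ denote the cdf of $G(\xi_1-\xi_2)$. The next result shows that Theorem~\ref{thm:main} covers every limit distribution for which the assumptions imply validity.

\begin{theorem}
\label{thm:sharp}
For $(\xi_1,\xi_2)$ as in Assumptions~\ref{A1} and~\ref{A2}, the following are equivalent: (i) $H$ is continuous; (ii) (\ref{M}) holds; (iii) $\tilde p_n\to_dU_{[0,1]}$ whenever Assumptions~\ref{A1}--\ref{A3} hold with this limit.
\end{theorem}

\noindent\textsc{Proof.} If $F(a)<F(b)$ and $G(a)=G(b)$, then $G(\xi_1-\xi_2)$ has an atom of mass at least $F(b)-F(a)$. So (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:main}.

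Assume (iii). Take $D_n:=(\xi_1,\xi_2)$, let $D_n^*:=(\xi_1^*,\xi_2^*)$ and $D_n^{**}:=(\xi_1^{**},\xi_2^{**})$ be independent copies, and set $B_n:=0$ and
\[
T_n:=\xi_1,\quad \hat B_n:=\xi_2,\quad T_n^*:=\hat B_n+\xi_1^*,\quad
\hat B_n^*:=\hat B_n+\xi_2^*,\quad T_n^{**}:=\hat B_n^*+\xi_1^{**}.
\]
Assumptions~\ref{A1}--\ref{A3} hold, and $\tilde p_n=H(G(\xi_1-\xi_2))$ for all $n$. By (iii) this variable is uniform, so $G(\xi_1-\xi_2)$ has no atom, which is (i).\hfill$\square$

\subsection{Standard and plug-in p-values}

The limit of $\hat p_n$ was not needed above, but two fixed points also suffice to find it and to justify the plug-in method.

\begin{theorem}
\label{thm:plugin}
Let Assumptions~\ref{A1} and~\ref{A2} hold. (i) We have $\hat p_n\to_dG(\xi_1-\xi_2)$. (ii) If (\ref{M}) holds and $\hat H_n$ is a data-dependent cdf with $\hat H_n(v)\to_pH(v)$ for each $v\in(0,1)$, then $\hat H_n(\hat p_n)\to_dU_{[0,1]}$.
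\end{theorem}

\noindent\textsc{Proof.} If $G(a)<v<G(b)$, then with probability tending to one $\hat G_n(a)<v<\hat G_n(b)$, in which case
\begin{equation}
X_n\le a\quad\Longrightarrow\quad\hat p_n\le v\quad\Longrightarrow\quad X_n\le b.
\label{single}
\end{equation}

(i) For $v\in(0,1)$ and small $\delta>0$, choose $a,b$ with $G(a)=v-\delta$ and $G(b)=v+\delta$. By (\ref{single}), every limit point of $P(\hat p_n\le v)$ lies in $[F(a),F(b)]\subseteq[H(v-2\delta),H(v+\delta)]$. Hence $P(\hat p_n\le v)\to H(v)$ at all continuity points $v\in(0,1)$, which suffices for variables in $[0,1]$.

(ii) Given $F(a)<F(b)$, choose $v\in(G(a),G(b))$, so that $F(a)\le H(v)\le F(b)$. When (\ref{single}) holds, $\hat H_n(\hat p_n)$ is at most $\hat H_n(v)$ on $\{X_n\le a\}$ and at least $\hat H_n(v)$ on $\{X_n>b\}$. It therefore satisfies the bounds $F(b)+o_p(1)$ and $F(a)+o_p(1)$ in (\ref{upper}) and (\ref{lower}), and the second paragraph of the proof of Theorem~\ref{thm:main} applies.\hfill$\square$

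\medskip
Part (i) is CGNZ's Theorem~3.1. Part (ii) gives their Corollary~3.1 with $\hat H_n=H$. It gives their Corollary~3.2 with $\hat H_n=H_{\hat\gamma_n}$, where $H=H_\gamma$ is pointwise continuous in $\gamma$ and $\hat\gamma_n\to_p\gamma$.

\section{Example continued}
\label{sec:example2}

In Section~\ref{sec:example}, take $B_n=(\omega-1)c$ and $(\xi_1,\xi_2)=(\omega\varepsilon,(\omega-1)\varepsilon)$, so that $G(x)=\Psi(x/\omega)$ and $F=\Psi$. Assumptions~\ref{A1}--\ref{A3} hold in both of the following cases.

\smallskip
\noindent\textsc{Gaussian or symmetric stable errors}. Here $G$ is strictly increasing on $\mathbb R$, and Theorem~\ref{thm:main} agrees with the exact calculation in Section~\ref{sec:example}.

\smallskip
\noindent\textsc{Bounded errors}. Let $\varepsilon$ be uniform on $[-1,1]$ and $\omega=1/2$. Then $G$ is strictly increasing on its support $[-1/2,1/2]$, but $F$ puts half its mass outside that interval, so (\ref{M}) fails. The p-values $\hat p_n$ and $\hat p_n^*$ tie at zero and at one with positive probability, and
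\[
\tilde p_n=
\begin{cases}
1/4, & \varepsilon\le-1/2,\\
(1+\varepsilon)/2, & |\varepsilon|<1/2,\\
1, & \varepsilon\ge1/2.
\end{cases}
\]
For $u\in(0,1)$, we have $P(\tilde p_n\le u)=u$ only when $1/4\le u\le3/4$, which is the range in Remark~\ref{rem:interval} together with its endpoints. A right-tailed test at the 5\% level rejects a true null with probability $1/4$ for every $n$. Thus strict monotonicity of $G$ on the support of $\xi_1$ alone cannot replace (\ref{M}).

\section{Concluding remarks}
\label{sec:conc}

The double bootstrap is valid under bias because, in large samples, it orders the two p-values as it would order the bias-adjusted statistics $X_n$ and $X_n^*$, and these have the same continuous limit distribution. Checking the ordering at two fixed points is enough to prove this. Like CGNZ's theorem, the argument is first order and concerns the ideal p-values in (\ref{pvalues}). The bounds behind (\ref{upper}) and (\ref{lower}) hold for every $n$, however, and may be a useful starting point for rates of convergence.

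\section*{References}

\begin{description}
\item \textsc{Beran, R.} (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.

\item \textsc{Beran, R.} (1988). Prepivoting test statistics: A bootstrap view of asymptotic refinements. \emph{Journal of the American Statistical Association} 83, 687--697.

\item \textsc{B\"ucher, A., and I.\ Kojadinovic} (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{Journal of Theoretical Probability} 32, 1145--1165.

\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli} (2024). Bootstrap inference in the presence of bias. \emph{Journal of the American Statistical Association} 119, 2908--2918. Result numbers refer to arXiv:2208.02028.

\item \textsc{Chung, E., and J.P.\ Romano} (2016). Multivariate and multiple permutation tests. \emph{Journal of Econometrics} 193, 76--91.

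\item \textsc{Fogarty, C.B.} (2021). Prepivoted permutation tests. arXiv:2102.04423.

\item \textsc{van der Vaart, A.W.} (1998). \emph{Asymptotic Statistics}. Cambridge: Cambridge University Press.
\end{description}

\end{document}
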